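# The exact range of partition sizes for which sum-aggregated rank tests of independence are consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heller, Heller, Kaufman, Brill and Gorfine test the independence of two univariate random variables by summing or maximizing a contingency table score over all $m\times m$ partitions of $N$ ranked observations. Their consistency theorem requires $m=o(\sqrt N)$ and a joint density that shows dependence at a point of continuity. We determine the exact range of $m$ for the summation tests. With Pearson's score or the likelihood ratio score, and with either family of partitions, these tests are consistent against every dependent distribution with continuous marginals if and only if $m=o(N)$. The number of cells may therefore be almost $N^2$. When $m$ is proportional to $N$, the power stays away from one for every bounded copula density. For the maximum of the likelihood ratio score over all partitions, we prove consistency against every alternative when $m=o(N^{3/4})$. The corresponding minimum $p$-value tests need no restriction on the largest partition size.

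**Keywords:** Copula; Distribution-free test; Random partition; Sparse contingency table; Universal consistency.

## 1 Introduction

Dependence between two continuous random variables $X$ and $Y$ can be detected by drawing a grid over the ranks of $N$ observations and comparing the cell counts with their expectations. Such a test is distribution-free, and a fine grid allows it to see complicated relationships. It is natural to ask how fine the grid may be.

An $m\times m$ table changes character near $m=\sqrt N$. Well below this size a typical cell holds many observations. Well above it almost all cells are empty, and the null mean of the usual scores is much larger than the shift caused by a smooth alternative. We show that the tests of Heller et al. (2016) remain consistent far into this sparse range, and we find where their summation tests stop being consistent.

### 1.1 Review of consistency results for partition-based tests

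The tests of Hoeffding (1948) and Blum et al. (1961) aggregate $2\times2$ tables. Thas and Ottoy (2004) proposed averaging Pearson's statistic over larger tables determined by sample points. Heller et al. (2016) let $m$ grow, considered both sums and maxima, and gave polynomial-time algorithms for the sums at every $m\le N$.

Their Theorem 2.2 (we use the arXiv numbering) asserts consistency when $m=o(\sqrt N)$ and the joint density differs from the product of the marginal densities at a point of continuity. Their Theorem 2.6 treats the minimum $p$-value over $m\le m_{\max}$. It requires $m_{\max}=o(N^{1/3})$ for sums and $m_{\max}=o(\sqrt N)$ for maxima. We know of no later enlargement of these ranges.

Guarantees for related tests also keep the number of cells below the sample size. Gretton and Györfi (2010) use deterministic partitions with $o(N)$ cells. Reshef et al. (2016) maximize empirical mutual information over grids with $O(N^{1-\epsilon})$ cells; see also Lazarsfeld and Johnson (2021).

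### 1.2 Review of tests for sparse tables

Paninski (2008) showed that coincidences, meaning observations that share a cell, suffice to test uniformity on $o(N^2)$ categories. This idea underlies our analysis. For independence, Berrett et al. (2021) and Kim et al. (2022) obtained optimal rates with permutation tests based on specially constructed $U$-statistics. Those statistics are not distribution-free. Yang et al. (2025) exploit the local clustering of ranks through a coverage statistic.

These results do not apply to the classical scores, which can behave badly in sparse tables. For example, Pearson's goodness-of-fit test can be inconsistent there (Samusenko, 2011).

Our negative result uses a Poisson limit for nearby pairs of ranks. For uniform permutations, such limits are due to Wolfowitz (1944) and Blackburn et al. (2019). We also need one under dependence.

### 1.3 Overview of this paper

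Section 2 defines the statistics and states the results for a single partition size. Section 2.1 treats the minimum $p$-value. Section 3 discusses what remains open. The proofs are in Appendices A–C.

## 2 The statistics and their consistency

Let $(X_k,Y_k)$, $k=1,\dots,N$, be independent copies of $(X,Y)$. We assume only that the marginal distribution functions $F_X,F_Y$ are continuous. The *copula* $\mu$ is the law of $(F_X(X),F_Y(Y))$. Independence means that $\mu$ equals Lebesgue measure $\Lambda$ on $[0,1]^2$.

**Partitions and scores.** Heller et al. (2016) use two families of $m\times m$ partitions.

- The *all derived partitions* (ADP) cut each axis in $m-1$ of the $N-1$ gaps between consecutive ranks. All $n=N$ observations are counted.
- The *data derived partitions* (DDP) cut both axes at the coordinates of $m-1$ chosen observations. The other $n=N-m+1$ observations are counted.

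Let $o_{ij}$ be the cell counts, $r_i$ and $s_j$ the row and column totals, and $e_{ij}=r_is_j/n$. Omitting empty rows and columns, the scores are
$$
T_{\rm P}=\sum_{i,j}\frac{(o_{ij}-e_{ij})^2}{e_{ij}},\qquad
T_{\rm LR}=\sum_{i,j}o_{ij}\log\frac{o_{ij}}{e_{ij}}.
$$
Summing a score over a family gives $S^{ADP}_{m\times m}$ or $S^{DDP}_{m\times m}$. Maximizing it gives $M^{ADP}_{m\times m}$ or $M^{DDP}_{m\times m}$.

The $p$-value $p_m$ is the exact null probability of a value at least as large as the observed one. The test rejects when $p_m\le\alpha$, for a fixed $\alpha\in(0,1)$. We call a test *universally consistent* if its power tends to one for every $\mu\ne\Lambda$. Throughout, $m$ may depend on $N$.

**Aggregation by summation.** Our main result is the following.

**Theorem 2.1.** *Let $3\le m\le N$. Consider the test based on $S^{ADP}_{m\times m}$ or $S^{DDP}_{m\times m}$, with either score.*

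1. *If $m/N\to0$, the test is universally consistent.*
2. *Let $\alpha<1-e^{-2}\approx0.86$, and let $\mu$ have a bounded density. Along any sequence of sample sizes on which $m/N$ is bounded away from zero, the upper limit of the power is less than one.*

*In particular, for $\alpha<1-e^{-2}$ the test is universally consistent if and only if $m/N\to0$.*

Appendix A contains the proof. In a sparse table, the evidence for dependence is an excess of pairs that share a cell. We measure this excess by drawing the partition from a small part of the sample, so that the rest of the sample forms a multinomial table. Pearson's score also contains a term of order $m^2$, which can be far larger than the signal. We show that, once averaged over partitions, this term has a sufficiently precise lower bound that holds for every sample.

**Aggregation by maximization.** The maximum can exploit chance coincidences, so it needs a different argument, given in Appendix B.

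**Theorem 2.2.** *Let $m\ge3$ and use the likelihood ratio score.*

1. *The test based on $M^{ADP}_{m\times m}$ is universally consistent if $m/N^{3/4}\to0$.*
2. *The test based on $M^{DDP}_{m\times m}$ is universally consistent if $m/\sqrt N\to0$.*

**Remark 2.1.** The consistency statements also hold for $m=2$, provided in the DDP case that $\mu$ has a density; see Lemma A.2. Such a proviso is familiar from Hoeffding's test (Yanagimoto, 1970).

**Remark 2.2.** We make no claim about maxima of Pearson's score. Giving one observation its own row and column yields $T_{\rm P}\ge N$. With this score, therefore, $M^{ADP}_{m\times m}\ge N$ for every sample when $m\ge3$. The null bound of order $o(N)$, derived from a chi-square approximation in Appendix A of the arXiv version of Heller et al. (2016), cannot hold for this statistic.

### 2.1 The regularized statistics

To avoid choosing $m$, Heller et al. (2016) recommend rejecting for small values of $\min_{2\le m\le m_{\max}}p_m$, calibrated by its own null distribution. This test remains consistent even when it includes sizes at which the individual tests fail.

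**Theorem 2.3.** *For each statistic in Theorems 2.1 and 2.2, the minimum $p$-value test is universally consistent for every sequence $3\le m_{\max}\le N$.*

The proof is in Appendix C.

## 3 Discussion

The summation tests are universally consistent exactly when the average number of observations per row tends to infinity. The average number per cell may tend to zero, and no smoothness or absolute continuity is needed. Since the statistics are unchanged, the existing algorithms and null tables apply throughout this range.

For maxima our conditions are only sufficient. Below $m=N^{3/4}$, moving the cuts away from equal spacing gains little compared with the signal, which is of order at least $N^2/m^2$ in the sparse range. We do not know whether the ADP maximum is consistent for all $m=o(N)$, or how far beyond $\sqrt N$ the DDP maximum can be taken.

## Appendix A. Proof of Theorem 2.1

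### A.1 Notation and preliminaries

We work with $Z_k=(U_k,V_k)=(F_X(X_k),F_Y(Y_k))$, whose ranks are $(R_k,R'_k)$. Put
$$
w=N/m,\qquad \phi(x)=x\log x,\qquad \Delta(u,v)=\mu([0,u]\times[0,v])-uv.
$$
The symbols $P_0,E_0$ refer to $\mu=\Lambda$. A bar denotes the average over partitions with the sample fixed. Positive constants $C,\kappa$ do not depend on $N$ and may change between occurrences. "With high probability" means with probability tending to one. By passing to subsequences, we may treat different growth regimes of $m$ separately.

Define
$$
W=\sum\phi(o_{ij}),\qquad Q=\sum\frac{o_{ij}(o_{ij}-1)}{r_is_j},\qquad D=\sum\frac{o_{ij}}{r_is_j}.
$$
Then
$$
T_{\rm LR}=W-\sum_i\phi(r_i)-\sum_j\phi(s_j)+\phi(n),\qquad T_{\rm P}=n(Q+D-1).\tag{A.1}
$$
Pinsker's inequality and $\log x\le x-1$ give
$$
\frac1{2n}\Big(\sum|o_{ij}-e_{ij}|\Big)^2\le T_{\rm LR}\le T_{\rm P}.\tag{A.2}
$$

For every sample, the row totals of a uniformly random partition form a uniform composition of $n$ into $m$ parts. The parts are positive for ADP and nonnegative for DDP. The same holds for the columns. Hence $\bar T_{\rm LR}-\bar W$ is nonrandom.

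Under the null the two compositions are independent, and given them the table is multiple hypergeometric, with
$$
\operatorname{Var}(o_{ij})=\frac{r_is_j(n-r_i)(n-s_j)}{n^2(n-1)}.
$$
If there are $k$ nonempty rows and $l$ nonempty columns, the conditional mean of $T_{\rm P}$ is therefore $n(k-1)(l-1)/(n-1)$. Each row or column is nonempty with probability $n/N$. For $n\ge2$ it follows that
$$
E_0\bar T_{\rm P}=\frac n{n-1}\Big(\frac{mn}N-1\Big)^2\le2m^2.\tag{A.3}
$$

**Lemma A.1.** *Let $z\sim{\rm Bin}(n,p)$, $n\ge2$, $t=np$, and $\psi_n(p)=E\phi(z)$. Then*
$$
\psi_n''(p)\ge\frac{n(n-1)}{1+t},\qquad \psi_n(p)\ge\max\Big\{t\log t,\frac{t^2}{4(1+t)}\Big\},
$$
$$
\operatorname{Var}\phi(z)\le4t^2,\qquad \operatorname{Var}\{z(z-1)\}\le4t^2+4t^3,\qquad \operatorname{Var}\lfloor z/2\rfloor\le\min(t,t^2).
$$
*Nondecreasing functions of two different coordinates of a multinomial vector have nonpositive covariance.*

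*Proof.* The derivative $\psi_n''(p)$ is $n(n-1)$ times the ${\rm Bin}(n-2,p)$ mean of
$$
\phi(k+2)-2\phi(k+1)+\phi(k)\ge1/(k+1).
$$
Jensen's inequality and $\psi_n(0)=\psi_n'(0)=0$ give the bounds on $\psi_n''$ and $\psi_n$.

The Efron–Stein inequality gives $\operatorname{Var}g(z)\le tE\{g(z'+1)-g(z')\}^2$, where $z'\sim{\rm Bin}(n-1,p)$. For the three functions considered, the squared increments at $k$ are at most $4k$, $4k^2$ and $\min(1,k)$.

Finally, the conditional law of one multinomial coordinate is stochastically decreasing in any other. ∎

### A.2 Coarse partitions

**Lemma A.2.** *Let $\mu\ne\Lambda$ and $2\le m=o(N)$. For DDP with $m=2$, assume that $\mu$ has a density. Then $\bar T_{\rm LR}\ge\kappa N$ with high probability.*

*Proof.* Choose an open rectangle $I\times I'$ on which $|\Delta|\ge2\eta>0$. Suppose that a partition has cuts at $u\in I$ and $v\in I'$. The sum of $(o_{ij}-e_{ij})/n$ over the cells southwest of $(u,v)$ is $\Delta(u,v)+o_P(1)$. This holds uniformly over partitions, by the Glivenko–Cantelli theorem and because only $o(N)$ observations are omitted.

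By (A.2), with high probability all such partitions have $T_{\rm LR}\ge\eta^2n/2$. Their proportion is at least $|I||I'|-o_P(1)$. To see this, inspect one random cut on each axis for ADP, or two of the chosen observations for DDP with $m\ge3$.

For DDP with $m=2$ the proportion is $\mu(I\times I')+o_P(1)$, so we need $\mu(\Delta\ne0)>0$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this once in each variable shows that the density of $\mu$ equals one almost everywhere on $\{\Delta=0\}$. Thus $\mu(\Delta\ne0)=\Lambda(\Delta\ne0)>0$. ∎

If $m=o(\sqrt N)$, both averaged scores are $o_P(N)$ under the null, by (A.2), (A.3) and Markov's inequality. Lemma A.2 then proves item 1. In Sections A.3–A.5 we may therefore assume that
$$
w\to\infty,\qquad N/m^2\to\lambda\in[0,\infty).\tag{A.4}
$$

### A.3 A conditionally multinomial table

Independently of the sample, draw uniform $(m-1)$-subsets $A,B$ of $\{1,\dots,N\}$. Take them independent for ADP and equal for DDP. Cut the first axis at $U_k$, $k\in A$, and the second at $V_k$, $k\in B$, using intervals closed on the right.

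For DDP this gives a uniform partition, conditionally on the sample. The same is true for ADP if we also condition on the event $\mathcal E$ that $A$ avoids the largest $U_k$ and $B$ avoids the largest $V_k$. This event has probability at least $1-2/w$. For DDP let $\mathcal E$ be the sure event.

Every nonnegative function $F$ of the table satisfies $\bar F\ge E(F1_{\mathcal E}\mid\text{sample})$. For a constant $x$, Jensen's inequality and bounded convergence then give
$$
F\ge x-o_P(1)\quad\Longrightarrow\quad E(x-\bar F)_+\to0.\tag{A.5}
$$

Enlarge $A\cup B$ to $2m$ indices without looking at the data, and call the corresponding observations *reserved*. Let $\mathcal F$ be generated by these index sets and the reserved observations. Let $a_i,b_j$ be the interval lengths and $p_{ij}$ the $\mu$-masses of the cells.

Given $\mathcal F$, the counts $z_{ij}\le o_{ij}$ of unreserved observations are multinomial, with $N-2m$ trials and probabilities $p_{ij}$. The cuts on each axis are independent uniform variables, so the largest interval length tends to zero in probability.

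### A.4 The likelihood ratio score

Put $f_N(x)=(m^2/N)^2\psi_{N-2m}(x/m^2)$. These nondecreasing convex functions converge locally uniformly to
$$
f(x)=\begin{cases}\lambda^{-2}E\phi({\rm Poi}(\lambda x)),&\lambda>0,\\ x^2\log2,&\lambda=0.\end{cases}
$$
For $\lambda=0$ this follows from $0\le k(k-1)\log2-\phi(k)\le k(k-1)(k-2)$. As in Lemma A.1, $f''(x)\ge1/(1+\lambda x)$. So $f$ is strictly convex and $f(x)/x\to\infty$.

Let $\xi$ be the product of two independent standard exponential variables. If $\mu$ has a density $c$, define
$$
\Psi(\mu)=\int Ef(\xi c(z))\,dz.
$$
Otherwise put $\Psi(\mu)=\infty$. By Jensen's inequality, $\Psi(\mu)>\Psi(\Lambda)$ whenever $\mu\ne\Lambda$. Also $0<\Psi(\Lambda)<\infty$, since $0<f(x)\le x^2$ for $x>0$.

**The conditional mean.** Let $\Sigma=\sum\psi_{N-2m}(p_{ij})$. We claim that for every $x<\Psi(\mu)$, with high probability,
$$
\Sigma/w^2=m^{-2}\sum f_N(m^2p_{ij})\ge x.\tag{A.6}
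$$

Suppose first that $\mu$ has a density $c$. On cell $(i,j)$ set $y_N=m^2a_ib_j$ and $c_N=p_{ij}/(a_ib_j)$. Then
$$
\Sigma/w^2=\int f_N(y_Nc_N)/y_N\,d\Lambda.
$$
Since the mesh tends to zero, $\|c_N-c\|_1\to0$ in probability.

For almost every pair of points $z,z'$, the values $y_N(z),y_N(z')$ converge in law to independent copies of $\Gamma$, a product of two independent Gamma$(2,1)$ variables. Indeed, the cuts near the four coordinates, rescaled by $m$, converge to independent unit Poisson processes. For independence between the axes, note that an observation contributes to windows on both axes only if it falls in a box with sides $O(1/m)$. At almost every location such a box has mass $O(m^{-2})$, by Lebesgue differentiation. It therefore contains a reserved observation with probability $O(1/m)$.

Fix $K>0$ and a continuous function $0\le\chi\le1$ with compact support in $(0,\infty)$. Then
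$$
\Sigma/w^2\ge\int\chi(y_N)\frac{f(y_N(c\wedge K))}{y_N}\,d\Lambda-o_P(1).
$$
The integrand is bounded. The two-point convergence shows that the variance of the integral tends to zero, and it identifies the limit of its mean. Since $\Gamma$ is the size-biased version of $\xi$, this limit is $\int E\{\chi(\xi)f(\xi(c\wedge K))\}\,d\Lambda$. Letting $K\uparrow\infty$ and $\chi\uparrow1$ proves (A.6).

If $\mu$ has no density, some compact Lebesgue null set has $\mu$-mass $s>0$. Cover it by finitely many rectangles of total area less than $\epsilon$. By the law of large numbers on each axis, with high probability at most $\epsilon m^2$ cells meet the set. Convexity then gives $\Sigma/w^2\ge\epsilon f_N(s/\epsilon)$. The limit $\epsilon f(s/\epsilon)$ is arbitrarily large for small $\epsilon$, so (A.6) holds again.

**Concentration.** Let $t_*=(N-2m)\max p_{ij}$. Lemma A.1 gives
$$
\operatorname{Var}\Big(\sum\phi(z_{ij})\,\Big|\,\mathcal F\Big)\le16(1+t_*)\Sigma,\qquad t_*\log t_*\le\Sigma.
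$$
Since $\Sigma\to\infty$ in probability, this variance is $o_P(\Sigma^2)$. Thus $W\ge\sum\phi(z_{ij})=(1+o_P(1))\Sigma$. By (A.5),
$$
E(x-\bar W/w^2)_+\to0\qquad\text{for every }x<\Psi(\mu).\tag{A.7}
$$

**The null mean.** A convex function has no larger mean under a hypergeometric law than under the corresponding binomial law (Hoeffding, 1963, Theorem 4). The binomial law is dominated in the same sense by the Poisson law with equal mean. Hence
$$
E_0\bar W/w^2\le(m^2/N)^2E\phi\big({\rm Poi}(\xi_NN/m^2)\big),\qquad \xi_N=\frac Nn\,\frac{r_1s_1}{w^2}.
$$
The variables $r_1/w$ and $s_1/w$ are independent and asymptotically standard exponential. They have uniformly exponential tails, because $P(r_1>k)\le(1-(m-1)/N)^k$. Given $\xi_N$, the normalized Poisson mean above is at most $\xi_N^2$. By uniform integrability,
$$
\limsup E_0\bar W/w^2\le\Psi(\Lambda).
$$

Together with (A.7) for $\mu=\Lambda$, this shows that $\bar W/w^2\to\Psi(\Lambda)$ in $L^1$ under the null. Under any alternative, (A.7) places it above a strictly larger constant with high probability. This proves item 1 for the likelihood ratio score.

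### A.5 Pearson's score

**The term $Q$.** Call an interval of length $a$ *good* if $Na\ge\sqrt w$ and it contains the coordinates of at most $Na/\sqrt w$ reserved observations. The other intervals have total length at most $3/\sqrt w$ on each axis.

Let $\sum'$ run over the cells with two good sides. These cells have total mass $1-o(1)$ under both $\mu$ and $\Lambda$. Using $p^2/q=2p-q+(p-q)^2/q$, the Cauchy–Schwarz inequality and the vanishing mesh, we obtain
$$
\Sigma':={\sum}'\frac{p_{ij}^2}{a_ib_j}\ge1-o(1)+\Big({\sum}'|p_{ij}-a_ib_j|\Big)^2\ge1+\|\Delta\|_\infty^2-o_P(1).
$$
The variable
$$
Q'={\sum}'\frac{z_{ij}(z_{ij}-1)}{N^2a_ib_j}
$$
has conditional mean $(1-o(1))\Sigma'$. By Lemma A.1 and $N^2a_ib_j\ge w$, its conditional variance is at most $4\Sigma'/w+4(\Sigma')^{3/2}/\sqrt w$. Thus $Q'/\Sigma'\to1$ in probability.

Now condition also on two specified unreserved observations lying in a good cell $(i,j)$. Then $r_i$ is at most $2+Na_i/\sqrt w$ plus a ${\rm Bin}(N-2m-2,a_i)$ variable. By Chebyshev's inequality, $r_i>(1+\epsilon)Na_i$ has probability $o(1)$, uniformly over good cells. The same holds for $s_j>(1+\epsilon)Nb_j$.

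The cells where either event occurs therefore contribute $o(\Sigma')$ to the conditional mean of $Q'$. Hence $Q\ge(1+\epsilon)^{-2}(1-o_P(1))\Sigma'$ for every $\epsilon>0$. By (A.5),
$$
E\big(1+\|\Delta\|_\infty^2-\bar Q\big)_+\to0.\tag{A.8}
$$

**The term $D$.** The next lemma is deterministic and does not assume (A.4). Its decoupling step is an exchangeable version of the argument behind the correlation inequality of Harris (1960). Put
$$
\rho=\frac{N-m+1}N,\qquad L=\Big\lfloor\frac{N-1}4\Big\rfloor,\qquad d(k,l)=\max(|R_k-R_l|,|R'_k-R'_l|),
$$
$$
d_k=\min_{l\ne k}d(k,l),\qquad \delta_k=\min(R_k,N+1-R_k)+\min(R'_k,N+1-R'_k).
$$

**Lemma A.3.** *For $4\le m<N$ there is a nonrandom $\beta_N\ge n(m-1)(m-3)/N^2$ such that, for every sample,*
$$
-4N\rho^L\le\bar D-\beta_N\le4N\rho^L+\sum_k\big(4\rho^{d_k}+\rho^{\delta_k}\big).
$$

*Proof.* Write $\bar D=(n/N)\sum_kD_k$. Here $D_k$ is the average of $1/(rs)$ over the partitions that count observation $k$, where $r,s$ are the totals of its row and column.

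Fix $k$. On either axis there are $N-1$ possible positions for a cut: the gaps for ADP, and the other observations for DDP. Their indicators form a uniformly arranged binary sequence with $m-1$ ones. Any $t$ specified indicators are all zero with probability at most $\rho^t$. For ADP the two axes use independent sequences. For DDP they read the same sequence in two different orders.

Let $x$ be a binary vector indexed by $\pm1,\dots,\pm L$. Let $x_-$ and $x_+$ be the lengths of the runs of zeros going outward from $-1$ and from $1$. Define
$$
g_i(x)=\frac1{1+\min(x_-,i-1)+\min(x_+,N-i)},\qquad g_*(x)=\frac1{1+x_-+x_+}.
$$
These functions are nondecreasing in $x$, and $g_*\le g_i\le1$. Evaluated on the positions around rank $R_k$, the function $g_{R_k}$ ignores positions that do not exist. It is at least $1/r$, with equality outside an event of probability at most $2\rho^L$.

Put $\ell(i,j)=Eg_i(x)g_j(y)$, allowing $*$ as an index. Here $x,y$ are blocks of $2L$ coordinates. They come from independent sequences for ADP, and are disjoint blocks of one sequence for DDP.

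*Step 1: comparing $D_k$ with $\ell(R_k,R'_k)$.* For ADP we have directly
$$
\ell(R_k,R'_k)-4\rho^L\le D_k\le\ell(R_k,R'_k).
$$
For DDP, an indicator $\eta$ may enter both factors. In that case some indicator $\eta'$ enters neither, because $4L\le N-1$. Fix all the other indicators and call the two factors $F$ and $G$. By exchangeability and monotonicity,
$$
EF(\eta)G(\eta)-EF(\eta)G(\eta')=\tfrac12E\{F(\eta)-F(\eta')\}\{G(\eta)-G(\eta')\}\ge0.
$$
Replacing the shared indicators one at a time gives $D_k\ge\ell(R_k,R'_k)-4\rho^L$.

For the upper bound in the DDP case, truncate all four runs at $t=\min(L,d_k-1)$. This increases both factors and makes them depend on disjoint indicators. Undoing the truncation in the disjoint model changes the mean by at most $4\rho^t$. Thus $D_k\le\ell(R_k,R'_k)+4\rho^t$. After multiplication by $n/N=\rho$, the error is at most $4\rho^{d_k}+4\rho^L$.

*Step 2: summing over $k$.* We have
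$$
\ell(i,j)=\ell(i,*)+\ell(*,j)-\ell(*,*)+E\{(g_i-g_*)(x)\,(g_j-g_*)(y)\}.
$$
The event $g_i\ne g_*$ requires $\min(i,N+1-i)$ specified zeros. So at $(i,j)=(R_k,R'_k)$ the last term lies in $[0,\rho^{\delta_k}]$. The sum over $k$ of the first three terms does not depend on the sample. Define $\beta_N$ as $n/N$ times this sum. The two displayed inequalities of the lemma follow, and $\beta_N\ge n\ell(*,*)$.

*Step 3: bounding $\ell(*,*)$.* Cut a cycle of $N$ points in $j\ge1$ uniformly chosen gaps. By symmetry, the reciprocal size of the arc containing a given point has mean $j/N$. Truncating the arc or making cuts more frequent increases this reciprocal. Therefore $Eg_*(y)\ge j/N$ whenever $y$ is a block of a uniformly arranged sequence of length at most $N$ with at least $j$ ones.

In particular, $Eg_*(x)\ge(m-1)/N$. To determine $g_*(x)$, reveal $x$ outward in each direction until the first one or the end of the block. This reveals at most two ones and no coordinate of $y$. The unrevealed coordinates remain uniformly arranged, so the conditional mean of $g_*(y)$ is at least $(m-3)/N$. Hence $\ell(*,*)\ge(m-1)(m-3)/N^2$. ∎

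Under (A.4) we have $N^2\rho^L\to0$. Lemma A.3 and (A.3) give, for every sample,
$$
n\bar D\ge(mn/N)^2-O(m)=E_0\bar T_{\rm P}-O(m).
$$
Set $\zeta_N=(\bar T_{\rm P}-E_0\bar T_{\rm P})/n$. By (A.1), $\zeta_N\ge\bar Q-1-O(m/N)$. So (A.8) yields
$$
E(\|\Delta\|_\infty^2-\zeta_N)_+\to0.
$$
Under the null, $\zeta_N$ has mean zero and its negative part tends to zero in $L^1$. Hence $E_0|\zeta_N|\to0$. Under an alternative, $\zeta_N\ge\|\Delta\|_\infty^2/2>0$ with high probability. This completes the proof of item 1.

### A.6 Partition sizes proportional to the sample size

Let $\nu_d$ be the number of unordered pairs with $d(k,l)=d$.

**Lemma A.4.** *Suppose that $\mu$ has a bounded density $c$, and put $\gamma=\int c^2$. Any finitely many of the $\nu_d$ converge jointly to independent Poisson variables with means $(4d-2)\gamma$. For each $0<b<1$,*
$$
\sup_NE\sum_db^d\nu_d<\infty,\qquad E\sum_kb^{\delta_k}\to0.
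$$

*Proof.* Condition on a fixed number $j$ of observations. If two of them are at sup-norm distance $t$, their rank distance is at least a ${\rm Bin}(N-j,t)$ variable. The conditional mean of $b^{d(k,l)}$ is therefore at most $e^{-\kappa Nt}$. Integrating over one of the two observations gives $O(N^{-2})$, which proves the first bound. The same calculation with the distance to a corner of the square gives $Eb^{\delta_k}=O(N^{-2})$.

For the Poisson limit we use factorial moments. A list of distinct pairs forms a graph, say with $j$ vertices and $s$ components. Integrate the preceding exponential bound along a spanning forest. This shows that all the pairs have rank distance below a fixed bound with probability $O(N^{-2(j-s)})$. Graphs of this type contribute $O(N^{2s-j})$ to the moment. This tends to zero unless the pairs are disjoint.

Consider $s$ disjoint pairs, each with a prescribed vector of rank differences. Write the positions in each pair as $z$ and $z+y/N$. For almost every configuration, the numbers of other observations in the $2s$ strips between paired coordinates are asymptotically independent Poisson variables, with means $|y_1|,|y_2|$ for each pair. Here we use that intersections of strips have mass $O(N^{-2})$.

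Now $c(z+y/N)\to c(z)$ in measure, and $\int_0^\infty e^{-y}y^k/k!\,dy=1$. The exponential bound justifies dominated convergence, so the probability of the prescribed differences is $(\gamma^s+o(1))N^{-2s}$. There are $(1+o(1))(N^2/2)^s$ lists of disjoint pairs, and $8d-4$ possible difference vectors of length $d$. The joint factorial moments thus converge to those of the stated Poisson variables. ∎

We now prove item 2. If $m=N$, all four statistics are constant and the tests never reject. So assume $m<N$, and fix $b<1$ such that $\rho\le b$ for large $N$. The test is equivalent to the one based on
$$
\Theta=\bar W/\rho^2\quad\text{(likelihood ratio)},\qquad \Theta=(\bar Q+\bar D-\beta_N)/\rho^2\quad\text{(Pearson)}.
$$

Suppose that $d(k,l)=1$. The event that $\{k,l\}$ is both a whole row and a whole column prescribes two positions without a cut and at most four with a cut. Its probability is at least $\kappa\rho^2$. On this event $W\ge2\log2$ and $Q\ge1/2$. Since $N\rho^{L-2}\to0$, Lemma A.3 shows that there is $v>0$ such that, for large $N$, $\nu_1\ge1$ implies $\Theta\ge v$. By Lemma A.4,
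$$
\liminf P_0(\Theta\ge v)\ge1-e^{-2}>\alpha.
$$
For large $N$, the test therefore does not reject when $\Theta\le v$.

In either family, a pair at rank distance $d$ shares a cell with probability at most $\rho^{d+1}$. Both $W$ and $Q$ are at most the number of ordered pairs that share a cell. Together with Lemma A.3, this gives, on $\{\nu_1=0\}$,
$$
\Theta\le C\sum_db^d\nu_d+C\sum_kb^{\delta_k}+o(1).
$$
The second sum is $o_P(1)$. The first converges in law to the corresponding series of independent Poisson variables, since Lemma A.4 applied with $\sqrt b$ controls its tail.

The limiting series is below any given positive number with positive probability: require finitely many initial terms to vanish, and apply Markov's inequality to the independent remainder. A value of $\sum_d b^d\nu_d$ below $b$ also forces $\nu_1=0$. Hence $\liminf P(\Theta\le v)>0$, which proves item 2. ∎

## Appendix B. Proof of Theorem 2.2

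Write $T=T_{\rm LR}$. A *grid* is a product of two partitions of $[0,1]$ into intervals, with all $N$ observations counted. By the log-sum inequality, refinement does not decrease $T$. So $M^{ADP}_{m\times m}$ is the maximum of $T(G)$ over grids with at most $m$ intervals per axis.

Let $\sigma_N$ be the supremum of $E_0T(G)$ over deterministic grids of this kind. By (A.2) and the conditional mean computed before (A.3), $\sigma_N\le2m^2$.

### B.1 The range $m=o(\sqrt N)$

By (A.1), adding or moving one observation changes $T(G)$ by $O(\log N)$. For any copula and any deterministic grid, the bounded differences inequality (McDiarmid, 1989) gives
$$
P\{|T(G)-ET(G)|>t\}\le2\exp\{-\kappa t^2/(N\log^2N)\}.\tag{B.1}
$$
Outside an event of probability $O(N^{-2})$, every gap between observed coordinates contains a multiple of $N^{-4}$. It then suffices to maximize over at most $N^{8m}$ deterministic grids. Restoring the omitted observations also shows that $M^{DDP}_{m\times m}\le M^{ADP}_{m\times m}+O(m\log N)$. A union bound gives, for either maximum,
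$$
P_0\Big\{M_{m\times m}>\sigma_N+C\sqrt{Nm\log^3N}\Big\}=O(N^{-2}).\tag{B.2}
$$
If $m=o(\sqrt N)$, this threshold is $o(N)$, and Lemma A.2 gives consistency. This proves item 2. From now on $M=M^{ADP}_{m\times m}$.

### B.2 The range $m\asymp\sqrt N$

By (B.2), it suffices to show that $M\ge\sigma_N+\kappa N$ with high probability when $\mu\ne\Lambda$. We translate a grid that is nearly optimal under the null.

Regard the square as a torus. Choose a continuous function $\zeta$ on it with $|\zeta|\le1$ and $\int\zeta\,d(\mu-\Lambda)=2\eta>0$. Choose $\delta>0$ so that $\zeta$ varies by at most $\eta$ on squares of side $\delta$. Take a grid with null mean at least $\sigma_N-1$, and add $O(1)$ lines to obtain a grid $G$ whose intervals have length at most $\delta$.

Translate $G$ by a uniform element of the torus. Consider a cell of area $q$, and let $p$ be its $\mu$-mass after translation. Let $z$ be a marked point of the cell, translated with it. Fubini's theorem gives
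$$
Ep=q,\qquad E\{\zeta(z)(p/q-1)\}\ge\eta.
$$
Hence $E(q-p)_+=E|p-q|/2\ge\eta q/2$. By convexity and the bound on $\psi_N''$ over $[0,q]$,
$$
E\psi_N(p)-\psi_N(q)\ge\frac{N(N-1)}{2(1+Nq)}E(q-p)_+^2\ge\frac{\eta^2}{16}\,\frac{(Nq)^2}{1+Nq}.
$$
There are $O(N)$ cells. By the Cauchy–Schwarz inequality, these gains sum to at least $\kappa N$.

The laws of the row and column totals depend neither on the copula nor on the translation. By (A.1), some deterministic translate therefore has mean score at least $\sigma_N+\kappa N$ under $\mu$. By (B.1), its score is within $o_P(N)$ of this mean.

Cutting the torus open refines this translate to a grid with $m+O(1)$ intervals per axis. As long as an axis has more than $m$ intervals, two adjacent ones have totals $r+r'\le2w$. By (A.1), merging them lowers $T$ by at most
$$
\phi(r+r')-\phi(r)-\phi(r')\le2w\log2.
$$
Returning to at most $m$ intervals per axis thus costs $O(w)=o(N)$, as required.

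### B.3 The range $\sqrt N\ll m\ll N^{3/4}$

Here $w^2=o(N)$, $w=o(m)$ and $m=o(w^3)$. Put
$$
h(r)=r\log(r/w)-r+w\ge0,\qquad H=\sum_ih(r_i)+\sum_jh(s_j),\qquad M'=M-N\log(N/w^2).
$$
For a partition of the ranks with $k$ intervals on the two axes together, (A.1) becomes
$$
T-N\log(N/w^2)=W-H+w(k-2m).\tag{B.3}
$$
We show that $M'/w^2\le\log2+o_P(1)$ under the null. We then show that under every alternative it exceeds a larger constant with high probability.

**Under the null: reduction to nearly equal intervals.** Given an ADP partition, split every interval of more than $9w$ ranks into pieces of between $4w$ and $9w$ ranks. This does not decrease $T$. Each new piece has $h\ge h(4w)>2w$, so $w(k-2m)\le H/2$ after splitting. Thus
$$
M'\le\max(W-H/2),\tag{B.4}
$$
where the maximum is over partitions with at most $2m$ intervals per axis, each of at most $9w$ ranks.

For all these partitions, $W$ is at most the number of ordered pairs at rank distance at most $9w$. This number has null mean $O(w^2)$. Hence, for a large constant $B$ and outside an event of arbitrarily small probability, all partitions with $H>Bw^2$ contribute negative values to (B.4). It remains to bound $W$ when $H\le Bw^2$.

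We have $\phi(o)\le o(o-1)(o-2)$ for $o\ge3$. The null mean number of triples within rank distance $9w$ is $O(w^4/N)=o(w^2)$. Therefore, uniformly over these partitions,
$$
W\le(2\log2)K_2+o_P(w^2),\tag{B.5}
$$
where $K_2$ is the number of cells with exactly two observations.

On $[0,9w]$ we have $h(r)\ge(r-w)^2/(18w)$. By the Cauchy–Schwarz inequality, $H\le Bw^2$ implies
$$
\sum_i|r_i-w|+\sum_j|s_j-w|=O(w\sqrt{mw}).\tag{B.6}
$$

**Under the null: a covering argument.** Fix $\epsilon\in(0,1)$. Choose an integer $J$ with
$$
\sqrt{mw}\ll J\ll\min(m,w^2).
$$
This is possible because $w=o(m)$ and $m=o(w^3)$. Divide each rank axis into $J$ fixed blocks of nearly equal length. Given a partition, call a block *regular* if the sum of $|r-w|$ over the intervals contained in it is at most $\epsilon w$. By (B.6), only $o(J)$ blocks are irregular.

In a regular block, the cuts stay within $\epsilon w$ of an arithmetic progression with step $w$. So there is a multiple $\tau\in[0,w)$ of $\epsilon w$ such that every interval contained in the block lies in one of the windows
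$$
[\tau+jw-2\epsilon w,\ \tau+(j+1)w+2\epsilon w],\qquad j\in\mathbb Z.
$$
The *code* of an axis records, for each block, either this $\tau$ or the fact that the block is irregular. There are at most $(2+1/\epsilon)^J=e^{o(w^2)}$ codes.

To each code that can arise, associate the symmetric set $\mathcal P$ of ordered pairs of distinct ranks that satisfy one of the following conditions:

- they lie in the same regular block and in a common window of that block;
- they are at most $9w$ apart, and one of them lies in an irregular block or within $9w$ of a block boundary.

Any two ranks in a common interval of the partition form a pair in $\mathcal P$. Moreover, for large $N$,
$$
|\mathcal P|\le(m+O(J))\{(1+4\epsilon)w+1\}^2+o(Nw)\le(1+5\epsilon)^2Nw.
$$

Fix codes for the two axes, with sets $\mathcal P,\mathcal P'$. Put $t=\lceil\epsilon w^2/2\rceil$ and $b=(1+6\epsilon)^4$. Let $\Xi$ count the lists of $t$ disjoint unordered pairs of observations whose first ranks form pairs in $\mathcal P$ and whose second ranks form pairs in $\mathcal P'$. The null permutation is uniform and $t=o(N)$, so
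$$
E_0\Xi\le\frac{(|\mathcal P|/2)^t|\mathcal P'|^t}{(N-2t)^{2t}}\le(bw^2/2)^t.
$$
If some partition with these codes has $K_2\ge(b+2\epsilon)w^2/2$, then
$$
\Xi\ge(K_2-t+1)^t\ge\{(b+\epsilon)w^2/2\}^t.
$$
By Markov's inequality this has probability at most $\{b/(b+\epsilon)\}^t\le e^{-\kappa w^2}$. The union over all pairs of codes still has probability tending to zero. Since $\epsilon$ is arbitrary, (B.4) and (B.5) give
$$
M'\le(\log2+o_P(1))w^2.\tag{B.7}
$$

**Under an alternative.** Cut each rank axis at the points $\tau+jw$ in $(1,N)$, using independent uniform shifts $\tau\in[0,w)$ for the two axes. This gives $m$ or $m+1$ intervals. In the latter case, delete the first cut. All but $O(1)$ intervals have $|r-w|\le1$, and the others have length $O(w)$. Since $h(r)\le(r-w)^2/w$, we get $H=O(m/w+w)=o(w^2)$, uniformly in the shifts.

Let $\omega(x,y)=(1-|x|)_+(1-|y|)_+$. Over the random shifts, observations $k,l$ share a cell with probability at least
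$$
\omega\big((R_k-R_l)/w,\ (R'_k-R'_l)/w\big).
$$
Call the pair *close* if $\|Z_k-Z_l\|_\infty\le1/m$. Since $w\gg N^{1/4}$, Bernstein's inequality and a union bound show that the vector of rank differences is $N(Z_k-Z_l)+o_P(w)$, uniformly over close pairs.

We also have $\phi(o)\ge(2\log2)\lfloor o/2\rfloor$. Averaging (B.3) over the shifts gives, for any collection $\mathcal M$ of disjoint close pairs chosen from the sample,
$$
M'\ge2\log2\sum_{\{k,l\}\in\mathcal M}\{\omega(m(Z_k-Z_l))-o_P(1)\}-o(w^2),\tag{B.8}
$$
where the $o_P(1)$ term is the same for all pairs.

Suppose that $\mu\ne\Lambda$ has a density $c$. Choose $K$ with $\gamma_K=\int(c\wedge K)^2>1$. Retain each observation independently with probability $(c\wedge K)/c$, evaluated at its position. The mean number of retained close pairs is $O(w^2)$. The mean number of ways in which two such pairs overlap is $O(N^3/m^4)=o(w^2)$.

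Consider the sum of $\omega(m(Z_k-Z_l))$ over retained pairs. Its mean is $(\gamma_K+o(1))w^2/2$, because $\int\omega=1$ and translations are continuous in $L^2$. Its variance is $O(w^2+N^3/m^4)=O(w^2)$. Discarding the overlapping pairs and applying (B.8) gives
$$
M'\ge(\gamma_K\log2-o_P(1))w^2.
$$

Suppose instead that a compact Lebesgue null set has $\mu$-mass $s>0$. In the regular grid of squares of side $1/(2m)$, only $o(m^2)$ squares meet this set. Pair up the observations within each of these squares. Every such pair has weight $\omega\ge1/4$.

A square with count $z$ and mean count $t$ supplies, on average,
$$
E\lfloor z/2\rfloor\ge\max\{P(z\ge2),(t-1)/2\}\ge\kappa t^2/(1+t)
$$
pairs. By the Cauchy–Schwarz inequality, the mean total is at least $\kappa(Ns)^2/\{o(m^2)+N\}$, which is of larger order than $w^2$. By Lemma A.1, the variance of the total is at most a constant times its mean. So (B.8) gives $M'/w^2\to\infty$ in probability.

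In both cases, comparison with (B.7) proves consistency. This completes item 1. ∎

## Appendix C. Proof of Theorem 2.3

A union bound gives $P_0(\min_mp_m\le t)\le Nt$. The calibrated minimum $p$-value test therefore rejects whenever $p_3\le\alpha/N$.

Take $m=3$. Under an alternative, Lemma A.2 and (A.2) show that each averaged or maximized score exceeds $\kappa N$ with high probability, for some $\kappa>0$. It suffices to show that, for every $\kappa>0$, this event has null probability $O(N^{-2})$.

For the likelihood ratio score this follows from (B.2), since an average is at most the maximum.

For Pearson's score, fix $\delta>0$. If all six margins of a partition are at least $\delta n$, then (A.2) gives
$$
T_{\rm P}\le\frac{(\sum|o_{ij}-e_{ij}|)^2}{\delta^2n}\le\frac{2T_{\rm LR}}{\delta^2}.
$$
For large $N$ the remaining partitions have proportion at most $C\delta$, with $C$ an absolute constant. Every $3\times3$ table has $T_{\rm P}\le2n$. Hence
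$$
\bar T_{\rm P}\le2\delta^{-2}\bar T_{\rm LR}+2C\delta N.
$$
Choosing $\delta<\kappa/(4C)$ reduces the claim to the likelihood ratio case. Thus $p_3=O(N^{-2})$ with high probability under every alternative, and the test is universally consistent. ∎
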